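# ON THE RATE OF STATIONARY GRADIENT RELAXATION FOR CONVEX FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a coercive convex $C^2$ functional with a unique minimizer. Suppose that the gradient step with multiplier $\gamma$ decreases $\Phi$ at every non-stationary point of the initial sublevel set, whose diameter is $D$. No bound on the Hessian is given. For fixed $0<\theta<1$, the worst error after $n$ steps with multiplier $\theta\gamma$, over all dimensions, is of exact order $D^2/(\gamma\ln n)$. In dimension $p$ the error is $O(D^2/(\gamma n))$, with a constant that must grow exponentially in $p$. Starting from $\gamma$ and halving the multiplier at geometrically spaced values of the path length gives the order $n^{-1/2}$, uniformly in $p$.

**1.** I. M. Glazman ⁽²⁾ studied gradient relaxation in the class $K$ of twice continuously differentiable functionals $\Phi$ on the Euclidean space $\mathcal E_p$ that tend to infinity at infinity and have only one stationary point $\check x$. Fix $x_0\ne\check x$, and let $D$ be the diameter of $\Omega=\{x:\Phi(x)\le\Phi(x_0)\}$. A number $\gamma>0$ is a **common relaxation multiplier** if

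$$\Phi(x-\gamma\nabla\Phi(x))<\Phi(x)\qquad(x\in\Omega,\ x\ne\check x).\tag{1}$$

Every $\gamma<1/M$ is such a multiplier, where $M$ is the largest norm of the Hessian in $\Omega$. Glazman regarded $M$ as inaccessible. He also noted that any common multiplier, however large, gives a convergent stationary process.

We ask whether a common multiplier also determines the speed of descent. For convex $\Phi\in K$ and the process

$$x_{n+1}=x_n-\theta\gamma\nabla\Phi(x_n),\qquad 0<\theta<1,\tag{2}$$

what is the best bound for $\Delta_n=\Phi(x_n)-\Phi(\check x)$ in terms of $\gamma$ and $D$, without $M$? For fixed $\theta$ and unrestricted dimension, its order is $D^2/(\gamma\ln n)$ (Theorems 1 and 2). Glazman's control by the length of the path, started from $\gamma$ with a geometric control sequence, improves this to a power of $n$ (Theorem 3).

**2.** The known estimates need quantitative information of another kind. The classical order $1/n$ ⁽⁶⁾ and the exact analyses of constant steps ⁽⁹⁾ use $M$. Armijo's rule ⁽¹⁾ demands a decrease proportional to $\gamma\|\nabla\Phi\|^2$. Closest to our question are ⁽⁷⁾, where $M$ is replaced by the curvature along the steps, and ⁽⁴⁾, where it is replaced by a quadratic upper bound at the minimizer. In the latter class the averaged iterates have error $O(1/n)$, but the last iterate of a stationary process has no rate. Inequality (1) promises a decrease of no particular size, and we know of no rate previously derived from it alone.

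Both of our restrictions are needed. For $\theta=1$, the functionals $(1-\delta)x^2/\gamma$ with $\delta\to0$ exclude any rate. Without convexity, one can keep $D$, $\Delta_0$ and the bound $|\Phi''|\le1/\gamma$ on the line while making $|\Phi'(x_0)|$ arbitrarily small. The derivative then at most doubles at each step, so again there is no rate.

Our lower bound borrows two general devices: interpolation through the conjugate function ⁽¹⁰⁾, and cyclically symmetric trajectories as counterexamples ⁽⁵⁾. The main difficulty is to secure (1) in all of $\Omega$, including the points off the trajectory.

**3.** In this section $\Phi\in K$ is convex and satisfies (1). By convexity, every smaller positive multiplier also satisfies (1). Both ends of the step in (1) lie in $\Omega$, so

$$\gamma\|\nabla\Phi(x)\|\le D,\qquad \Phi(x)-\Phi(\check x)\le D\|\nabla\Phi(x)\|\le D^2/\gamma\qquad(x\in\Omega).\tag{3}$$

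For process (2), put $\lambda=1/(1-\theta)$, $g_m=\nabla\Phi(x_m)$ and $\ell_m(x)=\Phi(x_m)+\langle g_m,x-x_m\rangle$.

**Lemma 1.** *If $s\le a\le m\le s+k$, then*
$$0\le\Phi(x_s)-\ell_m(x_a)\le\lambda^k(\Delta_s-\Delta_{s+k}).$$

**Proof.** Since $\ell_m\le\Phi$, the affine function $d=\Phi(x_s)-\ell_m$ is nonnegative at $x_a$ and at $y_a=x_a-\gamma g_a$ for all $a\ge s$. From $x_{a+1}=(1-\theta)x_a+\theta y_a$ we get $d(x_a)\le\lambda d(x_{a+1})$. Iterate this and use $d(x_m)=\Delta_s-\Delta_m\le\Delta_s-\Delta_{s+k}$. ∎

**Theorem 1.** *Let $\Phi\in K$ be convex, let $\gamma$ be a common relaxation multiplier, and let $0<\theta<1$. Then, for $n\ge2$, process (2) satisfies*

$$\Delta_n\le C(\theta)\,\frac{D^2}{\gamma\ln n},\qquad\qquad \Delta_n\le\frac{2p^2}{\theta(1-\theta)^p}\,\frac{D^2}{\gamma n},\tag{4}$$

*where $C(\theta)$ depends only on $\theta$.*

**Proof.** Put $\delta=\Delta_s-\Delta_{s+k}$. Lemma 1 and the inequality $\ell_m(\check x)\le\Phi(\check x)$ give
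$$\langle g_m,x_s-\check x\rangle\ge\Delta_s-\lambda^k\delta\qquad(s\le m<s+k).$$
The sum of these $k$ gradients is $(x_s-x_{s+k})/(\theta\gamma)$. Hence $\Delta_s-\lambda^k\delta\le D^2/(\theta\gamma k)$. In other words, $u_s=\Delta_s-D^2/(\theta\gamma k)$ satisfies $u_{s+k}\le(1-\lambda^{-k})u_s$. By (3),
$$\Delta_n\le\frac{D^2}{\gamma}\Big[\frac1{\theta k}+\exp\big(-\lambda^{-k}\lfloor n/k\rfloor\big)\Big].$$
The choice $k=\lceil\ln n/(2\ln\lambda)\rceil$ gives the first estimate.

Now take $k=p$. For $s\le a<m\le s+p$, Lemma 1 gives
$$\theta\gamma|\langle g_m,g_a\rangle|=|\ell_m(x_a)-\ell_m(x_{a+1})|\le\lambda^p\delta .$$
The Gram matrix of $g_s,\dots,g_{s+p}$ is singular, so it is not strictly diagonally dominant. Thus $\theta\gamma\|g_m\|^2\le p\lambda^p\delta$ for some $m$, while $\|g_m\|\ge\Delta_{s+p}/D$.

The numbers $a_j=\theta\gamma\Delta_{jp}/(p\lambda^pD^2)$ therefore satisfy $a_0\le1$ and $a_j\ge a_{j+1}+a_{j+1}^2$. As long as they are positive, $1/a_{j+1}\ge1/a_j+1/2$. So $a_j\le2/(j+2)$, and $j=\lfloor n/p\rfloor$ gives the second estimate. ∎

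**4.** We next need a supply of functionals that satisfy (1). In Sections 4–6 we fix $\theta$ and take $\gamma=1/\theta>1$, so that process (2) has multiplier 1.

Let $B$ be the closed unit ball. Call a finite convex function $H$ **admissible** if

$$H(g')\ge H(g)+\langle x,g'-g\rangle-\gamma\langle g,g'\rangle\qquad(g,g'\in B,\ x\in\partial H(g)).\tag{5}$$

By the usual rules for subdifferentials, admissibility is preserved by adding a finite convex function, by finite maxima, and by sums over orthogonal subspaces.

In an orthonormal basis, write $g=g_+-g_-$ for the splitting into positive and negative parts, and let $\mathbf 1=(1,\dots,1)$. For every $r>0$ the function
$$Q_r(g)=r\|g_-\|^2+\frac{\gamma^2}{4r}\|g_+\|^2$$
is admissible. It suffices to check this for scalars $t,t'$ of opposite signs, and then
$$Q_r(t')-Q_r(t)-Q_r'(t)(t'-t)\ge Q_r(t')+Q_r(t)\ge\gamma|tt'|.$$

**Lemma 2.** *Let $H$ be admissible, let $f(x)=\max_{g\in B}[\langle g,x\rangle-H(g)]$, and let $W$ be a closed ball. Then $f$ is a locally uniform limit of strongly convex $C^\infty$ functionals, each of which satisfies the inequality in (1) at all its non-stationary points in $W$.*

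**Proof.** Let $0<\sigma<1/(3\gamma)$. Add to $H$ the strictly convex function $P(g)=\sigma(\sigma^4+\|g\|^2)^{1/2}$, and define $f_\sigma$ from $H+P$ as $f$ was defined from $H$. Then $|f_\sigma-f|\le2\sigma$. The maximizer $g$ is now unique, so $f_\sigma\in C^1$ and $\nabla f_\sigma(x)=g$.

The point $x$ is the sum of an element of $\partial(H+P)(g)$ and an element of the normal cone of $B$ at $g$. Hence (5) holds for $H+P$ with this $x$. If $g\ne0$, it is strict for every $g'\in B$. Maximizing over $g'$ gives $f_\sigma(x-\gamma g)<f_\sigma(x)$.

For $\|g\|\le\sigma^2$ the Hessian of $P$ is at least $1/(3\sigma)>\gamma$. Therefore $\nabla f_\sigma$ has Lipschitz constant $1/\gamma$ on the open set where $\|\nabla f_\sigma\|<\sigma^2$.

Let $\Phi_\nu$ be a mollification of $f_\sigma$ of radius $\nu$, plus $\nu\|x\|^2$. As $\nu\to0$, it tends to $f_\sigma$ locally in $C^1$. Suppose the inequality in (1) fails for a sequence of $\Phi_\nu$ at non-stationary points $y_\nu\to y\in W$. Passing to the limit gives $\nabla f_\sigma(y)=0$. For small $\nu$, the whole step from $y_\nu$ then lies where the Hessian of $\Phi_\nu$ is at most $1/\gamma+2\nu<2/\gamma$. Such a step decreases $\Phi_\nu$, a contradiction. Finally let $\sigma\to0$. ∎

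The proof of Theorem 1 shows that a slow process has long runs of almost orthogonal gradients. The next lemma supplies an admissible function that is very small near many orthonormal vectors at once. For positive integers $N$ and $L$, put
$$J=2L,\qquad \varepsilon=2^{-2^L},\qquad \omega_s=\frac{2^{-2^{L-s}}}{8N},\qquad \alpha_s=\sum_{0\le i<s}\omega_i .$$
The $\omega_s$ increase, are less than $1/(8N)$, and satisfy $N\omega_{s+1}^2=\omega_s/8$ and $\omega_L=1/(16N)$. In particular, $L/(16N)\le\alpha_J\le L/(4N)$.

**Lemma 3.** *In a space with orthonormal basis $e_0,\dots,e_{N-1}$ there is an admissible $R\ge0$ such that $R(-\beta e_0)=0$ for $\frac12\le\beta\le1$. For $g\in B$, the difference $R(g)-\varepsilon/(4\sqrt N)$ does not exceed the largest of the numbers*

$$\begin{gathered}\alpha_s\big(\langle g,\mathbf1\rangle+\tfrac18\big)+2\gamma\sqrt{s+1}\,\|g_+\|\qquad(0\le s<J),\\ \alpha_J\big(\langle g,\mathbf1\rangle+\tfrac38\big)+96\gamma^2N\|g_+\|^2 .\end{gathered}\tag{6}$$

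**Proof.** Put $b_s=\gamma\sqrt{s+1}$. For $0\le s<J$, let $S_s$ be the compact convex set of pairs $(x,t)$ of the form
$$x=\alpha_s\mathbf1+y+z,\qquad t=\omega_s\sum_i(\omega_s-y_i)-\frac{\alpha_s}8,$$
where $y\in[0,\omega_s]^N$, $z\ge0$ and $\|z\|\le b_s$. Note that $t\ge-\alpha_s/8$. Define
$$R_s(g)=\max_{S_s}\,[\langle g,x\rangle-t],\qquad R_J(g)=\alpha_J\big(\langle g,\mathbf1\rangle+\tfrac14\big)+Q_r(g),\qquad r=\frac{\alpha_J}{8(J+1)} .$$
Since $\|y\|\le1\le b_s$ and $1/(384N)\le r\le\alpha_J/8$, these functions are bounded above on $B$ by the respective numbers (6).

We show that $\bar R=\max_{s\le J}R_s$ is admissible. It suffices to check (5) for $x\in\partial R_s(g)$, where $R_s(g)=\bar R(g)$. For $s=J$ this follows from the admissibility of $R_J$. For $s<J$, the point $x$ belongs to a maximizing pair $(x,t)\in S_s$, and we must prove
$$\bar R(g')\ge\langle g',x-\gamma g\rangle-t.\tag{7}$$

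Maximality implies that $y_i=\omega_s$ when $g_i>-\omega_s$, that $z_i=0$ when $g_i<0$, and that $z=b_sg_+/\|g_+\|$ when $g_+\ne0$. Hence both brackets in
$$z'=x-\gamma g-\alpha_{s+1}\mathbf1=(y-\omega_s\mathbf1+\gamma g_-)+(z-\gamma g_+)$$
are nonnegative. Moreover $z'\le\gamma g_-+z$ and $z\perp g_-$, so $\|z'\|\le b_{s+1}$.

If $s+1<J$, use the parameters $0$ and $z'$ in $S_{s+1}$. They give the point $x-\gamma g$ with second component
$$N\omega_{s+1}^2-\alpha_{s+1}/8=-\alpha_s/8\le t,$$
which proves (7). If $s+1=J$, then
$$Q_r(g')\ge b_J\|g'_+\|-rb_J^2/\gamma^2\ge\langle g',z'\rangle-\alpha_J/8 .$$
So $R_J(g')\ge\langle g',x-\gamma g\rangle+\alpha_J/8$, and (7) follows again.

Finally, put $v=\omega_0(\mathbf1-e_0)$ and $R(g)=\bar R(g)-\langle g,v\rangle+\omega_0^2$. Since $(v,\omega_0^2)\in S_0$, we have $R\ge0$. At $g=-\beta e_0$ we have $R_0=-\omega_0^2$, while (6) gives $R_s\le-\omega_0/8<-\omega_0^2$ for $s\ge1$. Thus $R(-\beta e_0)=0$. On $B$ we have $R-\bar R\le2\omega_0\sqrt N=\varepsilon/(4\sqrt N)$. ∎

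**5.** We now construct the slow path, a closed polygon that shrinks very slightly at each step. Put
$$T=\lceil512\gamma^2\rceil,\qquad N=8T\,2^L,\qquad p=32TN,\qquad n_*=\frac1{4\varepsilon}.$$
Let $L\ge9$ be so large that $p\le n_*$. The symbol $o(1)$ refers to $L\to\infty$ and is uniform in all indices.

For $1/p\le c\le2/p$, define $U_0=\varepsilon$ and

$$c_j=\min\Big\{c,\ \min_{0\le s<J}\frac{U_{j-1}+\alpha_s}{T(s+1)}\Big\},\qquad U_j=U_{j-1}+c_j\qquad(j\ge1).\tag{8}$$

The $c_j$ are nondecreasing, and $Nc\le1/(16T)$.

**Lemma 4.** *We have $c_j=c$ for $j\ge N/2$. Consequently $U_N\ge1/(64T)$.*

**Proof.** Otherwise $c_j<c$ for all $j\le N/2$. If $U_{j-1}\le\omega_s$, then $\alpha_{s'}\ge(s'-s)U_{j-1}$ for $s'>s$. So (8) gives $c_j\ge U_{j-1}/(T(s+1))$, and in this range $U_j$ doubles within $T(s+1)$ steps.

Now $U_0>\omega_0$ and $\log_2(\omega_s/\omega_{s-1})=2^{L-s}$. Hence $U_j>\omega_L$ after at most
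$$T\sum_{s=1}^L(s+1)2^{L-s}\le3T\,2^L$$
steps. Throughout we have $c_j\ge U_{j-1}/(TJ)$. After $TJ^2$ further steps, therefore, $U_j\ge J\omega_L$, and the next increment is at least $\omega_L/T=2/p\ge c$. This is a contradiction, because $3T\,2^L+TJ^2<N/2$. ∎

By Lemma 4 and continuity, we can fix $c$ so that $\sum_{i=1}^{p-1}c_{\min(i,p-i)}=1$. There is then a $p$-periodic sequence of unit vectors $G_m\in\mathcal E_p$ with
$$\langle G_m,G_{m+i}\rangle=-c_{\min(i,p-i)}\qquad(0<i<p),$$
since the prescribed Gram matrix is diagonally dominant. Its row sums vanish, so the $G_m$ sum to zero over a period. As the inner products are nonpositive, any sum of consecutive $G_m$ has norm at most $\sqrt p$.

Put $\rho=1-\varepsilon$, so that $\rho^m\ge3/4$ for $m\le n_*$. The vector
$$X_m=\sum_{i\ge0}\rho^iG_{m+i}=G_m+\rho X_{m+1}$$
is an average of sums of consecutive terms, so $\|X_m\|\le\sqrt p$. Neither $\|X_m\|$ nor $A=\langle G_m,X_m\rangle$ depends on $m$. Squaring $\rho X_{m+1}=X_m-G_m$ gives $2A=1+(1-\rho^2)\|X_m\|^2$, whence $\frac12\le A\le\frac34$.

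For $0\le m\le n_*$ we prescribe the points, gradients and values
$$x_m=\rho^mX_m,\qquad g_m=\rho^mG_m,\qquad \varphi_m=\tfrac12A\rho^{2m}\in\big[\tfrac9{64},\tfrac38\big].$$
Then $x_{m+1}=x_m-g_m$ and $\langle g_m,x_m\rangle=2\varphi_m$.

Let $i\in[0,p)$ be the residue of $j-m$ modulo $p$, and put $V_i=A-\langle G_i,X_0\rangle$. Then
$$d_{mj}:=\varphi_m+\varphi_j-\langle g_j,x_m\rangle=\tfrac12A(\rho^m-\rho^j)^2+\rho^{m+j}V_i .$$
Here $V_0=0$, and $V_i=\rho V_{i-1}+\varepsilon A+c_{\min(i,p-i)}$ for $0<i<p$. For such $i$ it follows that $V_i\ge\frac38U_{\min(i,N)}$. Thus

$$d_{mj}>0\quad(j\ne m),\qquad\qquad d_{mj}>\tfrac15U_{\min(i,N)}\quad(i\ne0).\tag{9}$$

**Lemma 5.** *For large $L$ there are nonnegative admissible functions $H_*,H_0,\dots,H_{n_*}$ on $\mathcal E_p$ with the following properties:*

*1°. $H_m$ vanishes at $g_m$ and nowhere else.*

*2°. $H_m(g_j)\le d_{mj}$ and $H_*(g_j)\le\varphi_j$ for all $m,j\le n_*$.*

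*3°. All these functions are at most 1 on the sphere $\|g\|=p^{-1/2}$.*

**Proof.** Write $Q$ for $Q_r$ with $r=p^{-1/2}$. We first record a consequence of symmetric orthogonalization. Take $d\le p$ vectors $a_i\in B$ in a $d$-dimensional space, with Gram matrix $\Gamma$, and suppose the entries of $\Gamma-I$ are at most $4/p$ in modulus. The matrix with columns $a_i$ equals $O\Gamma^{1/2}$ with $O$ orthogonal. Since $|\sqrt t-1|\le|t-1|$, each $a_i$ is within $4/\sqrt p$ of the corresponding column of $O$. In the basis formed by the columns of $-O$, therefore,

$$Q(\beta a_i)\le(1+4\gamma^2)/\sqrt p=o(1)\qquad(0\le\beta\le1).\tag{10}$$

Apply this to $G_0,\dots,G_{p-1}$, and let $H_*$ be $Q$ in the resulting basis. Then $H_*(g_j)=o(1)<\varphi_j$.

Now fix $m$, and let $F$ be the span of $G_m,\dots,G_{m+N-1}$. The Gram matrix of these vectors is at least $\frac12I$. So the squared norm of a vector's projection onto the span of any subfamily is at most twice the sum of its squared inner products with that subfamily. Apply the Gram–Schmidt process to $-G_m,\dots,-G_{m+N-1}$ to obtain $e_0,\dots,e_{N-1}$, and take $R$ on $F$ from Lemma 3. We estimate $R$ according to the residue $i$ of $j-m$.

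If $i=0$, then $R(g_j)=0$.

If $0<i<N$, then $G_{m+i}=w-(1-\|w\|^2)^{1/2}e_i$, where
$$\|w\|^2\le2(c_1^2+\dots+c_i^2)\le2c_iU_i,\qquad \sqrt N\,\|w\|\le\sqrt2\,Nc<\tfrac1{100}.$$
Hence $\langle g_j,\mathbf1\rangle\le-\frac12$ and $\|(g_j)_+\|^2\le2c_iU_i$. By (8) and the choice of $T$,
$$2\gamma\sqrt{2(s+1)c_iU_i}\le\tfrac18(U_i+\alpha_s)\quad(s<J),\qquad 192\gamma^2Nc_iU_i\le\tfrac18U_i .$$
All the numbers (6) are therefore at most $U_i/8$, and $R(g_j)<U_i/5$.

If $N\le i<p$, write $G_{m+i}=w_i+a_i$ with $w_i\in F$ and $a_i\in F^\perp$. Then $\|w_i\|^2\le2Nc^2$. Since $\alpha_J=o(1)$ and $J/N=o(1)$, Lemma 3 gives
$$R(\rho^jw_i)\le192\gamma^2(Nc)^2+o(1)\le\frac1{640T}+o(1),$$
whereas $U_N/5\ge1/(320T)$. The Gram matrix of the $p-N$ vectors $a_i$ differs from $I$ in each entry by at most $c+2Nc^2\le4/p$. So (10) holds in a suitable basis of $F^\perp$.

Using these bases and the projections of $g$ onto $F$ and $F^\perp$, put
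$$H_m(g)=R(g_F)+Q(g_{F^\perp})+\tau\|g-g_m\|^2 .$$
Property 1° holds for every $\tau>0$. For small $\tau$, property 2° follows from (9) and the three cases above. On the sphere $\|g\|=p^{-1/2}$ the terms $Q$ are $o(1)$, and $R(g_F)\le96\gamma^2N/p+o(1)<\frac12$. This gives 3°. ∎

**6.** It remains to assemble these functions into one functional.

**Theorem 2.** *For each $0<\theta<1$ there are $\kappa>0$ and $p_0$ with the following property. In every dimension $p\ge p_0$ there exist a strongly convex $C^\infty$ functional $\Phi\in K$, a point $x_0$ and a common relaxation multiplier $\gamma$ for which process (2) satisfies*
$$\Delta_n\ge\kappa\,\frac{D^2}{\gamma p}\qquad\text{for all } n\le e^{\kappa p}.$$

**Proof.** First let $p$ be as in Section 5. The function
$$H(g)=\max\Big\{H_*(g),\ \max_{m\le n_*}\big[\langle g,x_m\rangle-\varphi_m+H_m(g)\big]\Big\}$$
is admissible. Define $f$ from it as in Lemma 2.

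By 1° and 2°, $H(g_j)=\varphi_j$. For every $g$ we also have $\langle g,x_j\rangle-H(g)\le\varphi_j-H_j(g)$. So $f(x_j)=\varphi_j$, and $g_j$ is the only maximizer. Hence $f$ is differentiable at $x_j$, with gradient $g_j$.

Since $H\ge H_*\ge0$, we have $f(0)\le0$. By 3°, $H\le2$ on the sphere $\|g\|=p^{-1/2}$, so $f(x)\ge\|x\|/\sqrt p-2$. Let $W$ be the ball $\|x\|\le3\sqrt p$. Then $f\ge1$ on its boundary, while $x_0\in W$ and $f(x_0)\le\frac38$.

Take the approximations $\Phi$ given by Lemma 2. For the sufficiently close ones, the convex set $\Omega$ lies in $W$. Thus $\gamma$ is a common multiplier and $D^2\le36p$.

We use the following standard fact (⁽⁸⁾, Theorem 24.5): if differentiable convex functions $\Phi_\nu$ converge pointwise to a finite function $f$ differentiable at $y$, and $y_\nu\to y$, then $\nabla\Phi_\nu(y_\nu)\to\nabla f(y)$. By induction, the iterates of (2) for our approximations tend to the prescribed $x_1,\dots,x_{n_*}$. Since $f(x_{n_*})-f(0)\ge\frac9{64}$, a sufficiently close approximation satisfies
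$$\Delta_n\ge\frac18\ge\frac{D^2}{288\gamma p}\qquad\text{for } n\le n_*=2^{\,p/(256T^2)-2}.$$

The dimensions obtained in this way form a geometric progression with ratio 2. For an intermediate dimension, add new variables $y$ and the term $\|y\|^2/(2\gamma)$, and start from $y=0$. This preserves (1) and the values $\Delta_n$. By (3), it multiplies $D^2$ by at most 9. ∎

Taking $p=\lceil\kappa^{-1}\ln n\rceil$ for large $n$ shows that the order $1/\ln n$ in (4) is exact. Taking $n=\lfloor e^{\kappa p}\rfloor$ shows that the constant in the second estimate of (4) must grow exponentially with $p$.

**7.** Glazman introduced control by the length of the path to ensure convergence when no common multiplier is known. We show that it also improves the worst-case rate when one is known. The argument uses the standard distance estimate for subgradient methods, in which control by path length has also been employed ⁽³⁾.

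Consider $x_{n+1}=x_n-\gamma_n\nabla\Phi(x_n)$, and let $l_n$ be the total length of the first $n$ steps. In place of the initial search in ⁽²⁾, take $\gamma_0=\gamma$. Choose the control sequence $q_i=2^iq$ with any $q>0$. The rule of ⁽²⁾ is then as follows. If $\gamma_{n-1}=2^{1-i}\gamma$, keep this multiplier when $l_n<l_1+q_i$, and halve it otherwise. For convex $\Phi$ the relaxation tests cause no further halving, by (1).

**Theorem 3.** *If $\Phi\in K$ is convex and $\gamma$ is a common relaxation multiplier, then this process satisfies, in every dimension,*
$$\Delta_n\le\frac{q+D}{\sqrt{qD}}\,\sqrt{\frac{10}{n+1}}\;\frac{D^2}{\gamma}.$$

**Proof.** Suppose $\Delta_n>\eta D^2/\gamma$ with $\eta>0$. Then $\eta<1$ by (3). We consider only the indices $m\le n$. Put $t_m=\gamma_m/\gamma$ and $s_m=\|x_{m+1}-x_m\|$, so that $s_m\le Dt_m$. Convexity gives
$$\|x_{m+1}-\check x\|^2\le\|x_m-\check x\|^2-2\gamma_m\Delta_m+s_m^2 .$$
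Summing over any run of consecutive indices, we obtain

$$2\eta\sum t_m\le1+\sum t_ms_m/D.\tag{11}$$

Call the steps with $t_m=2^{1-i}$ stage $i$. By the rule, their total length is at most $q_i+2D$. By (11), their number is at most $(2^{i-1}+q_i/D+2)/(2\eta)$.

Let $i_0$ be the first index with $2^{1-i_0}\le\eta$, so that $2^{i_0}<4/\eta$. The stages before $i_0$ have total length at most $2^{i_0}(q+D)$. For the remaining steps, (11) gives $\sum t_m\le1/\eta$, so their total length is at most $D/\eta$. Hence $l_{n+1}\le5(q+D)/\eta$.

Let $I$ be the last stage reached. If $I\ge2$, it began only after the length had reached $q_{I-1}$. In every case, therefore, $2^I\le10(1+D/q)/\eta$. Adding the numbers of steps in stages $1,\dots,I$ gives
$$n+1\le\frac{2^I(1+q/D)}{\eta}\le\frac{10(q+D)^2}{qD\,\eta^2},$$
which proves the theorem. ∎

Thus, in unrestricted dimension, the error $\eta D^2/\gamma$ can cost a stationary process with fixed $\theta$ exponentially many steps in $1/\eta$. The controlled process with fixed $q/D$ needs only $O(\eta^{-2})$. We have not determined the best dependence on $\theta$ in Theorems 1 and 2, or whether the exponent in Theorem 3 can be improved.
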